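# ADAPTIVE WITNESSES AND THE PRICE OF REMEMBERING ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose each positive bag of instances is explained by one of its positive members, called a witness. A provider that consults the training history when choosing witnesses can make a class of VC dimension two unlearnable. We show that the damage comes from knowing the *order* of earlier bags. Let the provider use the multiset of all earlier bags and $s$ further bits about the history, but no future bags. For every fixed $\beta\ge2$, the minimax expected error from $m$ bags, in the worst case over classes of VC dimension at most $\beta$, is
$$\Theta\left(\min\left\{1,\ \frac{1+s/\log(2+s)}{m}\right\}\right).$$
Unlimited unordered memory therefore preserves the memoryless $1/m$ rate. For a nondecreasing allowance $s(m)$, all VC classes are PAC learnable exactly when $\liminf s(m)/(m\log m)=0$. These results are information-theoretic and concern finite bags over a countable universe.

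We also prove a general uniform law. If each of $n$ i.i.d. observations is transformed by a map that depends symmetrically on the earlier observations, then the expected martingale deviation of a bounded function class is at most $O(\log n)$ times its classical worst-case Rademacher complexity. For real-valued classes, this factor is optimal up to $\log\log n$.

## 1 INTRODUCTION

Annotators learn from the examples they annotate. When several explanations of a label are correct, experience affects which one is given, and the training records cease to be independent.

Anonymous (2026) introduced a model of this effect. A bag is positive when it meets an unknown set, and a provider explains a positive bag by naming a point of the intersection. With a fixed selection rule, every VC class is learnable at the usual rate. With history-dependent selection, a class of VC dimension two can be unlearnable. That paper asks which limits on history dependence keep the memoryless rate.

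Compare two annotators. The first refits a model to all previous labeled bags, by a procedure that ignores their order, and cites the valid witness that the model scores highest. The second keeps a diary of which bag came when. Both have unbounded memory, and both may change their entire selection rule in every round. The known lower bound uses an annotator of the second kind, and the known upper bound for general VC classes covers neither. Our question is:

> *What must a provider remember, and how much of it, to make valid explanations useless?*

The first annotator turns out to be harmless. To defeat learning, a provider needs a constant fraction of the roughly $m\log m$ bits that describe the order of $m$ bags.

### 1.1 Our contributions

A provider has *order budget* $s$ if reordering the history can produce at most $2^s$ different replies to a given bag. It never sees future bags. Let $\beta\ge2$ bound the VC dimension of the instance class.

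- **The price of order.** The worst-case minimax expected error is $\beta(1+s/\log(\beta+s))/m$, capped at one, up to a factor $O(\log^3\beta)$. The bounds match up to absolute constants when $s\ge\beta^2$. For each fixed $\beta$, they match for all $s$ and $m$ (Theorem 3.1).
- **The threshold for learnability.** A nondecreasing budget $s(t)$ leaves all VC classes learnable if and only if $\liminf s(t)/(t\log t)=0$. At budget $\rho t\log t$, the worst-case error tends to $\Theta(\min\{1,\beta\rho\})$ (Theorem 3.2).
- **A martingale uniform law for all VC classes.** General adaptive data require finite Littlestone dimension for uniform convergence. For order-invariant transformations of i.i.d. data, finite VC dimension suffices, and the classical rate holds up to a logarithm. This result does not involve bags or witnesses (Theorem 4.1).

### 1.2 Related work

**Witnesses and bags.** The prediction problem is multiple-instance learning (Dietterich et al., 1997). The closest work is Anonymous (2026), whose guarantees against history-dependent providers restrict the class: VC dimension one, finite Littlestone dimension, or linear subspaces. We allow every VC class and restrict the provider. Our lower bounds reuse the affine masking construction of that paper.

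**Uniform laws under adaptivity.** Martingale uniform laws for arbitrary processes are governed by sequential complexities (Rakhlin et al., 2015), and adversarial sampling by Littlestone dimension (Alon et al., 2021). VC bounds return when the conditional distributions have bounded density with respect to a common measure (Haghtalab et al., 2021; Block et al., 2024). Blanchard & Kpotufe (2025) study online learning under general constraints on those distributions. Our condition allows them to be mutually singular. Exchangeability has been used along a sequence of permutation-invariant predictors by Vovk et al. (2005) and Aden-Ali et al. (2023). Those arguments control one sequence of errors, whereas we control a supremum over a class.

**Adaptive and oblivious adversaries.** Blanc & Valiant (2025) remove adaptivity by subsampling, at a cost polynomial in the logarithm of the number of ways to alter a point. That number is unbounded here, even at order budget zero.

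**Learning-theoretic tools.** Our false-positive bound adapts the leave-one-out analysis of bagging by Montasser (2026). We combine it with filtering in the style of Schapire (1990) and the one-sided maximal inequality of Hardy & Littlewood (1930).

## 2 PROBLEM FORMULATION

### 2.1 Bags and witnesses

Let $R$ be countable and let $\mathcal G\subseteq2^R$ be a known nonempty class. A *bag* is a finite subset of $R$. An unknown target $G\in\mathcal G$ labels a bag $A$ positive when $A\cap G\ne\varnothing$.

The learner receives bags $A_1,\dots,A_m$, drawn independently from an unknown distribution $D$, together with their labels. Each positive bag also carries a witness $W_t\in A_t\cap G$. The learner's error is the probability that it mislabels a fresh bag, for which no witness is supplied.

### 2.2 Order budgets

The provider knows $G$ and $D$ and has a random seed independent of the bags and the learner. Once the seed is fixed, all earlier labels and witnesses are functions of the earlier bags. A causal provider is thus a sequence of maps
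$$w_t(A_1,\dots,A_{t-1};A)\in A\cap G,$$
defined for positive $A$, and $W_t$ is the value at $A=A_t$. We fix the seed in all upper-bound proofs.

**Definition 2.1 (Order budget).** The map $w_t$ has *budget* $s\ge0$ if, for every multiset $M$ of size $t-1$ and every $A$,
$$\bigl|\{w_t(\mathbf a;A):\mathbf a\text{ is an ordering of }M\}\bigr|\le2^s.$$
A map of budget zero is *order-invariant*.

For example, a provider has budget $s$ if its reply depends on the current bag, the multiset of earlier bags, and an $s$-bit register that it updates arbitrarily. Every causal provider has budget $t\log t$ in round $t$. Remembering earlier *witnesses* is not free, since they may encode order.

### 2.3 Minimax error and standard bounds

Let $\mathcal E_m(\mathcal G,s)$ be the infimum, over learners, of the worst expected error over targets, distributions, and providers of budget $s$. Here $s$ is either a number or a function giving the budget $s(t)$ in round $t$. Learners may be randomized and improper. Put
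$$\mathcal E_m(\beta,s)=\sup\{\mathcal E_m(\mathcal G,s):\mathrm{VC}(\mathcal G)\le\beta\}.$$
Both quantities are nonincreasing in $m$. By Markov's inequality and boundedness of the error, $\mathcal G$ is PAC learnable exactly when $\mathcal E_m(\mathcal G,s)\to0$.

Throughout, $\log$ has base two, and $c,C$ are positive absolute constants that may change between lines. We use three standard facts.

- A class of VC dimension at most $\beta$ has at most $(N+1)^\beta$ traces on $N$ points, and at most $(eN/\beta)^\beta$ when $N\ge\beta\ge1$ (Sauer, 1972).
- The expected maximum absolute value of $M$ sums, each of at most $n$ martingale differences in $[-1,1]$, is at most $\sqrt{2n\ln(2M)}$. We call this the *finite-class bound*.
- For independent uniform signs $\sigma_i$, define
$$\mathrm{Rad}_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\Bigl|\sum_{i=1}^n\sigma_if(z_i)\Bigr|.$$
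This is nondecreasing in $n$. For indicators of a class of VC dimension at most $\beta$, with $\beta\ge1$, it is at most $C\sqrt{\beta n}$ (Dudley, 1978).

## 3 THE PRICE OF ORDER

**Theorem 3.1 (Minimax rate).** *Let $\beta\ge2$ be an integer, $s\ge0$, and $m\ge1$. Put $d=\beta\bigl(1+s/\log(\beta+s)\bigr)$. Then*
$$c\min\Bigl\{1,\frac dm\Bigr\}\le\mathcal E_m(\beta,s)\le C\,\Gamma\,\frac dm,\qquad
\Gamma=\begin{cases}\log^2\beta,&s=0,\\ \log^3\beta,&0<s<\beta^2,\\ 1,&s\ge\beta^2.\end{cases}$$

**Theorem 3.2 (Threshold for learnability).** *For a nondecreasing budget $s(t)\ge0$, the following are equivalent:*

1. *Every class of finite VC dimension is PAC learnable.*
2. *Every class of VC dimension at most two is PAC learnable.*
3. $\liminf_{t\to\infty}s(t)/(t\log t)=0$.

*Moreover, if $s(t)=\rho t\log t$ with $\rho>0$, then for every integer $\beta\ge2$,*
$$\lim_{m\to\infty}\mathcal E_m(\beta,s)=\Theta(\min\{1,\beta\rho\}),$$
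*with absolute constants.*

| Provider's information besides the current bag | Error | Source |
|---|---|---|
| None | $\Theta(1/m)$ | Anonymous (2026) |
| Multiset of earlier bags | $\Theta(1/m)$ | Theorem 3.1 |
| That multiset and $s\ge2$ bits | $\Theta(\min\{1,s/(m\log s)\})$ | Theorem 3.1 |
| Ordered list of earlier bags | $\Theta(1)$ | Anonymous (2026) |
| Multiset of all bags, including future ones | $\Theta(1)$ | Proposition 6.2 |

Table 1: Worst-case minimax expected error for fixed $\beta\ge2$.

Sections 4 and 5 develop the upper bounds, and Section 6 the lower bounds. Appendix D assembles the two theorems.

## 4 A UNIFORM LAW FOR ORDER-INVARIANT ADAPTIVITY

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a space $\mathcal X$. Take measurable maps $w_t:\mathcal X^{t-1}\times\mathcal X\to\mathcal Z$, with budgets as in Definition 2.1, and write
$$\phi_t(x)=w_t(X_1,\dots,X_{t-1};x).$$
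Let $\mathcal F$ be a uniformly bounded class of measurable real functions on $\mathcal Z$. For measurability, assume that $\mathcal F$ or $\mathcal X$ is countable. The martingale deviation is
$$\Delta_n=\sup_{f\in\mathcal F}\Bigl|\sum_{t=1}^n\Bigl(f(\phi_t(X_t))-\int f(\phi_t(x))\,dP(x)\Bigr)\Bigr|.$$

**Theorem 4.1 (Uniform law).** *Let $J=\lceil\log(n+1)\rceil$.*

*(a) If the maps are order-invariant, then $\mathbb E\Delta_n\le6J\,\mathrm{Rad}_n(\mathcal F)$.*

*(b) If the maps have budget $s$, and $\mathcal F$ consists of the indicators of a class of VC dimension at most $\beta$, where $1\le\beta\le n$, then*
$$\mathbb E\Delta_n\le CJ\sqrt{\beta n\bigl(s+\log(2n/\beta)\bigr)}.$$

**Example.** Fit a regression model to the first $t-1$ observations by any order-invariant procedure, and record its residual on observation $t$. Apply part (a) to thresholds. The empirical distribution function of the $n$ residuals has expected uniform distance $O(\log n/\sqrt n)$ from the average of their conditional distribution functions. The fitting procedure need not be stable.

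Some restriction on the maps is necessary, as the usual binary-search example shows. Let the $X_t$ be uniform signs, and put $\phi_t(1)=\sum_{u<t}X_u3^{-u}$ and $\phi_t(-1)=1$. The threshold at $\sum_{u\le n}X_u3^{-u}$ gives $\mathbb E\Delta_n\ge n/4$.

### 4.1 Symmetrizing with later observations

Exchanging $X_t$ with an independent copy changes every later map. Exchanging two observations within the sequence changes only the order-invariant maps that lie between them. We therefore move toward an independent copy in $J$ steps, roughly doubling a lag at each step.

*Proof of Theorem 4.1.* Define
$$S_\ell(f)=\sum_{t=1}^nf(\phi_t(X_{t+\ell})).$$
For $\ell=2^J-1\ge n$, the observations $X_{t+\ell}$ are independent of $X_1,\dots,X_n$. Jensen's inequality and the triangle inequality give
$$\mathbb E\Delta_n\le\sum_{j=0}^{J-1}\mathbb E\sup_f\bigl|S_{2^j-1}(f)-S_{2^{j+1}-1}(f)\bigr|.\tag{1}$$

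Fix $L=2^j$. Cut $[n]$ into consecutive blocks of length $L$, the last possibly shorter, and color the blocks cyclically with three colors. Let $I$ be the set of times of one color. For $t\in I$, put $p_t=t+L-1$ and $q_t=t+2L-1$. If the block of $t$ starts at $u$, then
$$u+L-1\le p_t\le u+2L-2<q_t\le u+3L-2.$$
The pairs $\{p_t,q_t\}$, $t\in I$, are therefore disjoint. Now take any $t'\in I$. If $t'$ is in the block of $t$ or an earlier one, both $p_t$ and $q_t$ are at least $t'$. If it is in a later block, both are less than $t'$. In either case, exchanging $X_{p_t}$ and $X_{q_t}$ preserves the multiset of observations before $t'$.

Draw independent uniform signs $(\sigma_t)_{t\in I}$ and make this exchange whenever $\sigma_t=-1$. The new sequence has the same law as the old one. Call its maps $\phi_t^\sigma$. On the new sequence, the contribution of $I$ to the $j$th difference in (1) is
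$$\sum_{t\in I}\sigma_t\bigl[f(\phi_t^\sigma(X_{p_t}))-f(\phi_t^\sigma(X_{q_t}))\bigr].\tag{2}$$
Condition on the original sequence.

In case (a), $\phi_t^\sigma=\phi_t$ for $t\in I$. The expected supremum of the absolute value of (2) is then at most $2\,\mathrm{Rad}_n(\mathcal F)$.

In case (b), as $\sigma$ varies, the arguments of $f$ in (2) stay in a fixed set of at most $2^{s+1}n$ points. There are at most $M=(e2^{s+1}n/\beta)^\beta$ traces on this set. The map $\phi_t^\sigma$ depends only on signs from earlier blocks, so for each trace, (2) is a sum of martingale differences in $[-1,1]$. The finite-class bound gives $\sqrt{2n\ln(2M)}$.

Summing over three colors and $J$ scales proves both claims. ∎

### 4.2 The logarithm is nearly necessary

**Proposition 4.2 (Sharpness).** *For every power of two $n\ge4$, there are a distribution, order-invariant maps, and a finite real-valued class with*
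$$\mathbb E\Delta_n\ge c\,\frac{\log n}{\log\log n}\,\mathrm{Rad}_n(\mathcal F)>0.$$

Appendix E gives the construction.

## 5 LEARNING UNDER AN ORDER BUDGET

### 5.1 Witnesses cover most positive bags

A *vote* on $V\subseteq\mathcal G$ is a finitely supported probability distribution $\nu$ on $V$. Write $\nu(r)=\nu\{H:r\in H\}$. The vote *accepts* a bag at level $\theta\in(0,1]$ if the bag contains a point $r$ with $\nu(r)\ge\theta$.

Suppose a provider answers $k$ bags drawn independently from a distribution $P$ on positive bags. Let $V$ consist of the members of $\mathcal G$ containing all $k$ witnesses, and put
$$\mathrm{miss}_\theta=\sup_{\nu\text{ a vote on }V}P\{A:\nu\text{ does not accept }A\text{ at level }\theta\}.$$
Call $(k,\theta)$ *sufficient* for $(\beta,s)$ if $k\ge1$ and $\mathbb E\,\mathrm{miss}_\theta\le1/16$ for every class of VC dimension at most $\beta$, every target, every such $P$, and every provider of budget $s$.

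**Lemma 5.1 (Coverage).** *There is an absolute constant $s_0$ such that, for $\beta\ge2$, a sufficient pair exists with:*

*(a) $\theta=1/2$ and $k\le C\beta\log^2\beta$, if $s=0$;*

*(b) $\theta=1/2$ and $k\le C\beta(s+\log\beta)\log^2\beta$, if $s\le\max\{\beta^2,s_0\}$;*

*(c) $\theta=s^{-1/2}$ and $k\le C\beta s/\log s$, if $s\ge\max\{\beta^2,s_0\}$.*

Parts (a) and (b) follow from the uniform law. Part (c) uses the fact that a bag is covered once a hypothesis contains its witness from *any* round. A consistent hypothesis that leaves many bags uncovered must have covered many training bags shortly before they arrived. Each such coincidence costs order $\log s$ bits, and the class has only order $\beta s$ bits to spend. Appendix A gives the proof.

### 5.2 The learning algorithm

Assume $m\ge12$, and let $n=4^Q$ be the largest power of four with $3n\le m$. The learner takes witnesses from the first $2n$ rounds. From the next $n$ rounds it uses only the labeled bags, which we call *held out*. Let $B_i$ be the $i$th held-out bag if that bag is negative, and $\varnothing$ otherwise.

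**Training: one vote per round.** For $t\le2n$, let $V_t$ consist of the members of $\mathcal G$ containing the witnesses of the first $t$ rounds. For each $S\subseteq[n]$, a fixed rule, given $V_t$ and the set $\bigcup_{i\in S}B_i$, selects a member of $V_t$ disjoint from that set. The target is one such member. Let $\nu_t$ be the law of the selection when $S$ is uniform. Let $g_t(A)$ indicate that $\nu_t$ accepts $A$ at level $\theta$.

**Prediction: test growing windows.** Draw $u$ uniformly from $\{0,\dots,n-1\}$, and define integer intervals
$$I_j=(u+2\cdot4^j,\ u+4^{j+1}],\qquad 0\le j<Q.$$
A bag $A$ *passes* window $j$ if $g_t(A)=1$ for at least half of the times $t\in I_j$. Predict positive exactly when $A$ passes some window.

**Proposition 5.2 (From coverage to the $1/m$ rate).** *If $(k,\theta)$ is sufficient for $(\beta,s)$, then*
$$\mathcal E_m(\beta,s)\le\frac Cm\Bigl(k+\frac\beta\theta\log\frac2\theta\Bigr).$$

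**Proof idea.** Each window removes most of the positive bags missed so far, until their mass is of order $k/4^j$. A union bound over windows would lose a factor $\log m$ on negative bags. The random starting time replaces that union bound with a maximal inequality and loses only a constant. See Appendix B.

## 6 LOWER BOUNDS

We use $\lfloor\beta/2\rfloor$ copies of the affine class of Anonymous (2026) and assign arriving bags to the copies in rotation. A reply then depends on the order of only those bags assigned to its own copy.

**Lemma 6.1 (Hiding within a budget).** *For each integer $\beta\ge2$ there is a countable class $\mathcal G_\beta$ of VC dimension at most $\beta$ with the following property. Put $\kappa=\lfloor\beta/2\rfloor$, and let $N_t$ count the successes in the first $t$ of a sequence of independent trials with success probability $p\in(0,1]$. For every budget function $s(t)\ge0$ and every $m$,*
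$$\mathcal E_m(\mathcal G_\beta,s)\ge\frac p4\Pr\Bigl[\Bigl\lfloor\frac{N_t-1}\kappa\Bigr\rfloor\log N_t\le s(t)\text{ whenever }t\le m\text{ and }N_t\ge1\Bigr].\tag{3}$$

Order-invariance also fails to protect the learner once the provider can look ahead.

**Proposition 6.2 (Causality is needed).** *Suppose each witness may depend on its own bag and on the multiset of all $m$ training bags. There is a countable class of VC dimension at most two whose minimax expected error is at least $1/4$ for every $m$.*

Both statements are proved in Appendix C.

## 7 CONCLUSION AND DISCUSSION

**Annotation protocols.** A witness selector may be retrained after every example, on all the labeled bags so far, by an arbitrarily unstable procedure. If it ignores arrival order and its own earlier choices, every VC class is still learnable at rate $1/m$. Learnability survives even when the selector uses $o(t\log t)$ bits of order in round $t$.

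**Scope and limitations.** Labels and witnesses are exact, and the class is known. The learner uses the budget to choose $\theta$, and we make no claim about its running time. The lower bounds hold for worst-case classes with very large bags, so a particular class may tolerate more. We have not optimized constants, and $s_0$ is very large.

**Open questions.** Can the factor $\Gamma$ be removed when $s<\beta^2$? Is a logarithmic loss necessary in Theorem 4.1(a) for binary classes? Proposition 4.2 uses a real-valued class and settles neither question.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THE COVERAGE LEMMA

Write $\phi_t(A)=w_t(A_1,\dots,A_{t-1};A)$ for the witness that $A$ would receive in round $t$. All bags in this appendix are positive.

### A.1 Small budgets

*Proof of Lemma 5.1(a) and (b).* Let $\nu$ be a vote on $V$. If it does not accept $A$ at level $1/2$, then $\nu(\phi_t(A))<1/2$ for every $t$. Hence
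$$P\{A\text{ not accepted}\}\le\frac2k\,\mathbb E_{H\sim\nu}\sum_{t=1}^kP\{A:\phi_t(A)\notin H\}\le\frac{2\Delta_k}k.$$
Here $\Delta_k$ refers to the indicators of $\mathcal G$, and the last step holds because every $H\in V$ contains every $\phi_t(A_t)$. It suffices to make $\mathbb E\Delta_k/k\le1/32$.

Let $K\ge2$. In case (a), take $k=\lceil K\beta\log^2\beta\rceil$. In case (b), take $k=\lceil K\beta(s+\log\beta)\log^2\beta\rceil$. Since $s_0$ is absolute, $\log(k+1)\le C\log K\log\beta$ in both cases. The corresponding part of Theorem 4.1 gives
$$\mathbb E\Delta_k/k\le C(\log K)^{3/2}/\sqrt K.$$
Choose a sufficiently large absolute $K$. ∎

### A.2 Large budgets

*Proof of Lemma 5.1(c).* Limits below are as $s\to\infty$, uniformly over $2\le\beta\le\sqrt s$. Put
$$v=\lfloor s^{1/5}\rfloor,\qquad L=2v^4,\qquad K=6400.$$
Let $k$ be the least multiple of $L$ that is at least $K\beta s/\ln s$. For large $s$, we have $k\le2K\beta s/\ln s\le s^2/2$.

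Divide the rounds into *blocks* of length $L$, and each block into $2v$ *segments* of length $v^3$. Let $I$ be the union of the first halves of the blocks, so $|I|=k/2$. Let $t^-$ be the number of rounds preceding the segment that contains $t$.

Let $\mathcal H$ be the class of intersections of four members of $\mathcal G$. It has at most $(N+1)^{4\beta}$ traces on $N$ points. For $H\in\mathcal H$, define
$$U_t(H)=\{A:\phi_u(A)\notin H\text{ for all }u\le t\},$$
$$F(H)=\bigl|\{t\in I:A_t\in U_{t^-}(H),\ W_t\in H\}\bigr|.$$
The sets $U_t(H)$ decrease with $t$, and $U_t(H)$ is determined by the rounds before $t$.

**Step 1: uncovered mass makes $F$ large.** Condition on the rounds before a segment. Membership of a bag in $U_{t^-}(H)$ depends on the trace of $H$ on at most $k$ points. These sets therefore have at most $(k^2+1)^{4\beta}$ traces on the segment's $v^3$ fresh bags.

Let $\xi$ be the average, over the segments in $I$, of the supremum over $H$ of the absolute difference between $P(U_{t^-}(H))$ and its empirical frequency in the segment. Classical symmetrization and the finite-class bound give
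$$\mathbb E\xi\le C\sqrt{\beta\ln k/v^3}=o(1).$$
If $H$ contains all the witnesses, the second condition in $F(H)$ always holds. Since $U_k(H)\subseteq U_{t^-}(H)$, such an $H$ satisfies
$$P(U_k(H))\le\frac2kF(H)+\xi.\tag{4}$$

**Step 2: $F$ is uniformly small.** Condition on the multiset of each block, and regard its $L$ bags as distinct items. The blocks are then ordered by independent uniform permutations.

The multiset before a given round has at most $2^L$ possible values. Thus all points $\phi_u(A)$, over all rounds $u$, items $A$, and permutations, lie in a fixed set $Z$ with
$$|Z|\le k^22^{L+s}\le2^{2s}-1$$
for large $s$. The variable $F(H)$ depends on $H$ only through $H\cap Z$. There are at most $2^{8\beta s}$ such traces. Fix one.

Call an item of the current block *ready* at round $t\in I$ if it has not arrived earlier and belongs to $U_{t^-}(H)\setminus U_t(H)$. Readiness is determined before round $t$. Every round counted by $F(H)$ is the arrival of a ready item.

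An item can be ready only in the segment where it leaves $U_t(H)$, hence in at most $v^3$ rounds. At a round of $I$, at least $L/2$ items of the block remain. The conditional probabilities $p_t$ that a ready item arrives therefore satisfy, on every sample path,
$$\sum_{t\in I}p_t\le\frac kL\cdot\frac{Lv^3}{L/2}=\frac kv.$$
If $\chi_t$ indicates such an arrival, the conditional expectation of $v^{\chi_t}$ is $1+(v-1)p_t\le e^{vp_t}$. The partial products of $v^{\chi_t}e^{-vp_t}$ thus form a supermartingale, and $\mathbb Ev^{F(H)}\le e^k$. Summing over traces and applying Jensen's inequality,
$$\mathbb E\max_{H\in\mathcal H}F(H)\le\frac{8\beta s+k}{\ln v}.\tag{5}$$

Since $\ln s/\ln v\to5$, equations (4) and (5) give
$$\mathbb E\sup_{H\in\mathcal H:\ W_1,\dots,W_k\in H}P(U_k(H))\le\frac{80}K+o(1)\le\frac1{32}\tag{6}$$
for all $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant.

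**Step 3: from intersections to votes.** Let $\nu$ be a vote on $V$, and let $H$ be the intersection of four independent draws from $\nu$. Then $H$ contains all the witnesses. If $\nu$ does not accept $A$ at level $s^{-1/2}$, each $\phi_t(A)$ belongs to $H$ with probability at most $s^{-2}$. Hence $A\in U_k(H)$ with probability at least $1-ks^{-2}\ge1/2$. It follows that $\mathrm{miss}_\theta$ is at most twice the supremum in (6). ∎

## B ANALYSIS OF THE LEARNER

*Proof of Proposition 5.2.* The claim is trivial for $m<12$. Otherwise, $n\ge m/12$.

**False positives of one vote.** By causality, $V_t$ is independent of the held-out bags. Fix $V_t$. Add an independent test bag, and define $B_{n+1}$ from it in the same way as $B_1,\dots,B_n$.

Fix these $n+1$ sets. Let $\nu^{(i)}$ be the vote built from all of them except $B_i$, and let $T$ be the set of indices $i$ for which $\nu^{(i)}$ accepts $B_i$. For $i\in T$, choose $r_i\in B_i$ with $\nu^{(i)}(r_i)\ge\theta$.

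Draw $S\subseteq[n+1]$ uniformly. Let $H_S\in V_t$ be the member selected to avoid $\bigcup_{i\in S}B_i$, and put
$$Y=\{i\in T:r_i\in H_S\}.$$
Conditional on $i\notin S$, the law of $H_S$ is $\nu^{(i)}$. Thus $\mathbb E|Y|\ge\theta|T|/2$.

Suppose $|T|\ge\beta$. Then $Y$ has at most $(e|T|/\beta)^\beta$ possible values, and it is always disjoint from $S$. A fixed set $Y_0$ is disjoint from $S$ with probability $2^{-|Y_0|}$, so $\mathbb E2^{|Y|}\le(e|T|/\beta)^\beta$. Jensen's inequality yields
$$\theta|T|/2\le\beta\log(e|T|/\beta).$$
In all cases, therefore, $|T|\le C\beta\theta^{-1}\log(2/\theta)$. Exchangeability gives
$$\mathbb E\,D\{A\text{ negative}:g_t(A)=1\}\le\frac{C\beta\log(2/\theta)}{\theta n}.\tag{7}$$

**False positives of the final predictor.** Fix the training data and a bag $A$. Call a start $u$ *bad* if it leads to a positive prediction on $A$. A bad start has a length $\ell$, of the form $4^{j+1}$, with
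$$\sum_{t=u+1}^{u+\ell}g_t(A)\ge\ell/4.$$
Take the smallest bad start, record its interval $(u,u+\ell]$, discard the starts $u,\dots,u+\ell-1$, and repeat. The recorded intervals are disjoint. The number of bad starts is at most their total length, which is at most $4\sum_{t\le2n}g_t(A)$.

Average over $u$, integrate over negative bags, and take expectations. The expected false-positive mass is at most eight times the bound in (7).

**False negatives.** Condition on $u$ and the held-out bags. Let $E_j$ be the set of positive bags that pass none of the windows $0,\dots,j-1$. Thus $E_Q$ is the final false-negative set, and $E_j$ is determined by the first $u+4^j$ rounds.

Condition on those rounds and put $p=D(E_j)$. Among the next $4^j$ bags, call those in $E_j$ *hits*. We have
$$p\cdot\Pr[\text{fewer than }k\text{ hits}]\le4k/4^j.\tag{8}$$
This is immediate if $4^jp\le2k$. Otherwise, Chebyshev's inequality bounds the probability by $4/(4^jp)$.

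Suppose there are at least $k$ hits. Condition further on their positions, and on all of these $4^j$ bags except the first $k$ hits. Those $k$ bags are independent with law $P=D(\cdot\mid E_j)$. With the other bags frozen, the replies to them form a causal provider of budget $s$, because permuting earlier hits permutes the full history. The associated variable $\mathrm{miss}_\theta$ has conditional expectation at most $1/16$.

These hits precede $I_j$, so every $\nu_t$ with $t\in I_j$ is supported on sets containing their witnesses. A bag in $E_{j+1}$ is rejected by more than half of these votes. Consequently,
$$D(E_{j+1})\le\frac2{|I_j|}\sum_{t\in I_j}D\{A\in E_j:g_t(A)=0\}\le2p\,\mathrm{miss}_\theta.$$
When there are fewer than $k$ hits, use $D(E_{j+1})\le p$ and (8). Writing $e_j=\mathbb ED(E_j)$, we obtain
$$e_{j+1}\le e_j/8+4k/4^j.$$
Since $e_0\le1$, induction gives $e_j\le32k/4^j$. The expected false-negative mass is at most $32k/n$. ∎

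## C PROOFS OF THE LOWER BOUNDS

For $q\ge2$, choose a prime field $\mathbb F$ with more than $2^q$ elements. For $S\subseteq[q]$, put $\lambda_S=\sum_{i\in S}2^{i-1}\in\mathbb F$. The map $S\mapsto\lambda_S$ is injective.

### C.1 Hiding within a budget

*Proof of Lemma 6.1.* The single copy below and its dimension argument are from Anonymous (2026), except that we allow repeated indices and do not cap the number of pads.

**One copy.** An instance is a pair $(\pi,z)$, where $\pi$ is a word over $[q]$ of length between $1$ and $q$, and $z\in\mathbb F^{|\pi|}$. The target indexed by $S\subseteq[q]$ and $u\in\mathbb F^q$ contains $(\pi,z)$ exactly when
$$\pi_i\in S\quad\text{and}\quad z_i=u_i+\pi_i\lambda_S\qquad\text{for all }i\le|\pi|.$$

Take three distinct instances in a common target, listed by nonincreasing length. If the second word is a prefix of the first, every target containing the first instance contains the second. Otherwise, the two words differ at some position, and subtracting the two equations there determines $\lambda_S$, hence $S$. The first instance then determines every pad relevant to the third. So all targets containing the first two agree on the third. In neither case is the triple shattered.

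**The class.** Take $\kappa$ disjoint copies. A target uses the same $S$ in all copies and a separate pad vector in each. A shattered set has at most two points per copy, so the VC dimension is at most $2\kappa\le\beta$.

Let $\mathcal G_\beta$ be the union of these classes over $q$, on disjoint universes. No target meets two of the universes, so the dimension bound persists.

**The distribution.** Given $m$, fix $q\ge2m$. Let $A^{(i)}$ contain all instances, in all $\kappa$ copies, whose word ends in $i$. This bag is positive exactly when $i\in S$. Give each $A^{(i)}$ mass $p/q$, and the empty bag mass $1-p$. Draw $S$ and all pads independently and uniformly.

**The provider.** Assign the $j$th nonempty bag to copy $j\bmod\kappa$. If it is positive, list the indices of the positive bags assigned to that copy so far, including the current bag. The *masked reply* is the target's unique instance in that copy with this word. It is a valid witness.

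The number $j$ is determined by the multiset of earlier bags. Exactly $h=\lfloor(j-1)/\kappa\rfloor$ earlier bags were assigned to the same copy. The masked reply therefore takes at most $j^h$ values over all orderings of the history.

In round $t$, give the masked reply if $t\le m$, $j^h\le2^{s(t)}$, and every bag so far is empty or one of the $A^{(i)}$. Otherwise, give the first valid witness in a fixed enumeration. This choice between the two replies does not depend on the order of the history, so the provider has budget $s(t)$.

**The error.** Let $N_t$ count the nonempty bags up to round $t$. The event in (3) depends only on the bag sequence, which is independent of the target. On that event, every reply is masked.

Fix such a sequence and its labels. They determine a word $\pi^c$ for each copy $c$. All replies are functions of the vectors
$$(u_i^c+\pi_i^c\lambda_S)_{i\le|\pi^c|}.$$
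For every $S$ consistent with the labels, these vectors are independent and uniform. The labels of unseen bags thus remain fair coins given the whole transcript.

At least $q/2$ of the bags $A^{(i)}$ are unseen, so every learner has conditional expected error at least $p/4$. This proves (3) on average over targets, and hence in the worst case. ∎

### C.2 A provider that sees the future

*Proof of Proposition 6.2.* Use instances $(T,i,z)$ with $i\in T\subseteq[q]$ and $z\in\mathbb F$. The target indexed by $S\subseteq[q]$ and $u\in\mathbb F$ contains $(T,i,z)$ exactly when $T\subseteq S$ and $z=u+\lambda_T\lambda_S$.

Consider two instances in a common target. If they have the same $T$, they belong to the same targets. If not, they determine $(S,u)$. No triple is therefore shattered, and the same holds for the union over $q$ on disjoint universes.

Let $A^{(i)}$ contain the instances with middle coordinate $i$. Take $q\ge2m$, let $D$ be uniform on these bags, and draw $S$ and $u$ uniformly. The provider takes $T$ to be the set of positive indices in the whole sample, and answers a positive $A^{(i)}$ with $(T,i,u+\lambda_T\lambda_S)$.

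Given the labeled sample, the replies reveal at most one field element, which is uniform for every consistent $S$. At least half of the mass is on unseen bags with fair labels. The expected error is at least $1/4$. ∎

## D PROOFS OF THE MAIN THEOREMS

*Proof of Theorem 3.1.* For the upper bound, insert Lemma 5.1 into Proposition 5.2.

- If $s=0$, part (a) gives the numerator $C\beta\log^2\beta$.
- If $s\le\max\{\beta^2,s_0\}$, then $\log(\beta+s)\le C\log\beta$, so part (b) gives $Cd\log^3\beta$. When $\beta^2\le s\le s_0$, the extra factor is an absolute constant.
- If $s\ge\max\{\beta^2,s_0\}$, part (c) gives $C\beta(s/\log s+\sqrt s\log s)\le Cd$.

For the lower bound, put
$$h=\Bigl\lfloor\frac s{2\log(\beta+s)}\Bigr\rfloor,\qquad N=\kappa(h+1),\qquad p=\min\Bigl\{1,\frac N{2m}\Bigr\}.$$
Then $d/9\le N\le(\beta+s)^2$. By Markov's inequality, $N_m\le N$ with probability at least $1/2$. On that event, whenever $t\le m$ and $N_t\ge1$,
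$$\lfloor(N_t-1)/\kappa\rfloor\log N_t\le2h\log(\beta+s)\le s.$$
Lemma 6.1 gives expected error at least $p/8$. ∎

*Proof of Theorem 3.2.* We first record two bounds.

Fix $\eta>0$. Suppose that $s(m)\le\eta m\log m$, that $m\ge\beta^2$, and that $\eta\log m\ge1$. By monotonicity, the first $m$ rounds all have budget $\eta m\log m$, and this number is at least $m$. Theorem 3.1 with $\Gamma=1$ gives
$$\mathcal E_m(\beta,s)\le C\beta(1/m+\eta).\tag{9}$$

Next suppose that $\rho>0$ and $s(t)\ge\lfloor\rho t\rfloor\log t$ for every $t$. Take $p=\min\{1,\kappa\rho/2\}$ in Lemma 6.1. The averages $N_t/t$ form a nonnegative reverse martingale with mean $p$. By Doob's maximal inequality, with probability at least $1/2$ we have $N_t\le\kappa\rho t$ for all $t\le m$. Since also $N_t\le t$, the event in (3) then holds. Therefore
$$\mathcal E_m(\mathcal G_\beta,s)\ge\tfrac18\min\{1,\kappa\rho/2\}\qquad\text{for every }m.\tag{10}$$

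Under condition 3, inequality (9) applies for each $\eta>0$ at arbitrarily large $m$. The minimax error is nonincreasing, so it tends to zero. This proves condition 1, which implies condition 2.

If condition 3 fails, there are $\rho_0>0$ and $t_0\ge1$ with $s(t)\ge\rho_0t\log t$ for all $t\ge t_0$. Put $\rho=\min\{\rho_0,1/t_0\}$. Then $\lfloor\rho t\rfloor=0$ for $t<t_0$, so (10) applies. The class $\mathcal G_2$ is not PAC learnable, and condition 2 fails.

For $s(t)=\rho t\log t$, the final claim follows from (9) with $\eta=\rho$, the trivial upper bound of one, and (10). ∎

## E PROOF OF SHARPNESS FOR THE UNIFORM LAW

*Proof of Proposition 4.2.* Write $n=2^\ell$, and let $P$ be uniform on $\mathcal X=[n^2]$. If $x_1,\dots,x_{t-1},x$ are distinct, put
$$w_t(x_1,\dots,x_{t-1};x)=(\{x_1,\dots,x_{t-1}\},x).$$
Otherwise, return a dummy point at which all our functions vanish. These maps are order-invariant. The *time* of a point $(T,x)$, where $x\notin T$, is $|T|+1$.

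For an injective sequence $\pi\in\mathcal X^n$, let $\pi[a]$ be the set of its first $a$ entries. Say that $(T,x)$ *fits* a dyadic interval $(a,b]\subseteq(0,n]$ under $\pi$ if
$$\pi[a]\subseteq T\quad\text{and}\quad T\cup\{x\}\subseteq\pi[b].$$
Such an interval contains the time of the point. The intervals that a point fits therefore form a chain, and this chain is closed under taking parents. Let $f_\pi(T,x)$ be their number, and let $\mathcal F=\{f_\pi\}$.

**The deviation is large.** With probability at least $1/2$, the sample $\pi=(X_1,\dots,X_n)$ is injective. Then $f_\pi(\phi_t(X_t))=\ell+1$ for every $t$. In contrast, $f_\pi(\phi_t(x))=0$ unless $x$ occurs in the sample, an event of $P$-probability $1/n$. Hence $\mathbb E\Delta_n\ge(\ell+1)(n-1)/2$.

**The Rademacher complexity is small.** Fix points $z_i=(T_i,x_i)$ for $i\le n$, ignoring dummy points. Let $O_I$ be the set of indices whose points fit $I$ under $\pi$. Writing $\sigma(O)=\sum_{i\in O}\sigma_i$, we have
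$$\sum_i\sigma_if_\pi(z_i)=\sum_I\sigma(O_I).$$

Put $h=\lceil3\log\ell\rceil$. Call a point *deep* in $I$ if it fits a dyadic subinterval of length $|I|/2^h$. Each point is deep in all but at most $h$ of the intervals it fits.

If no $z_i$ is deep in $I$, put $O'_I=\varnothing$. Otherwise, let $I_1$ and $I_2$ be the first and last subintervals of length $|I|/2^h$ fitted by some $z_i$. Choose points $z_{i_1}$ and $z_{i_2}$ fitting them, and put
$$O'_I=O_{I_1}\cup O_{I_2}\cup\{i:T_{i_1}\subseteq T_i,\ T_i\cup\{x_i\}\subseteq T_{i_2}\}.$$
Then $O'_I\subseteq O_I$. A point that fits a subinterval strictly between $I_1$ and $I_2$ belongs to the third set, so $O'_I$ contains every deep index. Replacing all the $O_I$ by $O'_I$ thus changes the sum by at most $hn$.

We count the possibilities for $O'_I$ as $\pi$ varies, for $|I|\ge2^h$. There are at most $n^2$ choices of $(i_1,i_2)$, and they determine $I_1$ and $I_2$. If $I_1=(a,b]$, the sets $\pi[a]$ and $\pi[b]$ differ from $T_{i_1}$ in $|I_1|$ elements in total. This leaves at most $n^{2|I_1|}$ choices for $O_{I_1}$, and likewise for $O_{I_2}$. The logarithm of the total count is at most
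$$C\ell|I|/2^h\le C|I|/\ell^2.$$

Let $n_I$ be the number of points whose time is in $I$. The finite-class bound gives
$$\mathbb E\max_\pi|\sigma(O'_I)|\le C\sqrt{n_I|I|}/\ell.$$
By Cauchy–Schwarz, these terms sum to at most $Cn/\ell$ on each of the $\ell+1$ dyadic levels. Hence
$$\mathrm{Rad}_n(\mathcal F)\le(h+C)n\le Cn\log\log n.$$
Comparing this with the lower bound on $\mathbb E\Delta_n$ proves the proposition. ∎
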